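# The Optimal Regret Constant of Cooperative Multi-Player Bandits with Hidden Actions and Private Rewards, on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cooperative bandit problem of Chang, Jafarnia-Jahromi and Jain in which $M$ players choose a joint arm, do not see one another's actions, and receive independent rewards. Their algorithm has slightly superlogarithmic regret and needs a unique optimal arm. We determine the exact asymptotic regret for every $M$ and every Gaussian instance, whatever the set of optimal arms. One deterministic, anytime algorithm has regret at most $(C^*(\mu)+o(1))\log T$, and no consistent policy does better. The constant $C^*(\mu)$ is the value of a deterministic testing problem, and it can strictly exceed the Lai–Robbins constant of a central learner who sees all rewards. For two players we give a finite-dimensional formula and show that the worst ratio between the two constants is exactly $3/2$. For $M$ players the ratio is $1+O(\log M/M)$, uniformly over instances. The upper bound also holds for subgaussian and Markovian rewards.

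## 1. Introduction

The asymptotic difficulty of a stochastic multi-armed bandit is described by one number, the coefficient of $\log T$ in the optimal regret [1, 2]. Chang, Jafarnia-Jahromi and Jain [3] introduced a team version, in which each player controls one coordinate of a joint arm and messages are forbidden. In the hardest of their settings, Problem B, a player sees only its own action and its own independent sample of the reward. Their algorithm mDSEE has regret $O(f(\log T)\log T)$ for a chosen increasing $f\to\infty$ [3, Theorem 5]. It can have linear regret when several arms are optimal [4, 5].

In this paper we find the optimal coefficient of $\log T$ in Problem B. The natural guess is the constant of a central learner who receives all $M$ samples in each round. That guess is false in general. Take unit-variance Gaussian rewards with means

$$\mu=\begin{pmatrix}\Delta&\Delta\\0&0\end{pmatrix},$$

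where player 1 picks the row and player 2 the column. A central learner has constant $4/\Delta$ with one sample per round and $2/\Delta$ with both samples. We show that the decentralized constant is exactly $3/\Delta$.

The reason is that player 2 cannot affect the reward while player 1 stays in the first row. If its own samples point to a better arm, player 2 can act on them only during the few rounds in which player 1 explores. It must use those rounds to steer player 1 toward the evidence, although its own samples may mislead it about where to steer. We formalize this problem for any number of players and prove that its value is the optimal regret constant.

**Related Work.** For Problem B, Xu, Tekin, Zhang and van der Schaar [6] obtain logarithmic regret using knowledge of the gaps. Chang and Lu [4] obtain logarithmic regret when actions are observed and the horizon is known. Nguyen, Parada and Chang [5] and Feng et al. [7] treat Bernoulli and heavy-tailed rewards. With hidden actions and private rewards, which they call Problem C, their bounds remain superlogarithmic and need a unique optimum. The paper [5] asks, even for observed actions, whether anytime logarithmic regret is possible and whether the players' samples can be combined. In a different model that forbids collisions, Liu and Sellke [8] show that lack of communication limits instance-dependent guarantees.

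Several of our ingredients have precedents:

- Estimating an instance cheaply and then verifying it with an optimal experiment follows Graves and Lai [9].
- Signalling through actions appears in [10, 4], and signalling through noisy rewards in [11].
- Adding error exponents by local typicality checks comes from zero-rate hypothesis testing [12, 13].
- Our two-player strategy is an instance of Blackwell approachability [14], implemented by no-regret learning as in [15].

## 2. Preliminaries and Problem Statements

### 2.1 Multi-player model with private rewards

**Problem B: unobserved actions, independent rewards.** There are $M\ge2$ players, and player $i$ has a set $\mathcal K_i$ of $K_i\ge2$ actions. The set of joint arms $\mathcal A=\prod_i\mathcal K_i$ has size $K$ and is ordered lexicographically. When $a$ is played, the players receive independent $1$-subgaussian rewards with mean $\mu_a$, independently across rounds. A player's action is a function of its own past rewards and of a random seed, which may be shared.

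Write $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $S(\mu)=\{a:\Delta_a=0\}$. We assume that $\mu$ is not constant, since otherwise there is no regret. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. With $A_t$ the arm played in round $t$, put

$$R_T=\sum_{t=1}^T\mathbb E\,\Delta_{A_t},\qquad L(\mu)=\sum_{a\notin S(\mu)}\frac2{\Delta_a}.$$

A *Gaussian instance* has $N(\mu_a,1)$ rewards. A policy is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every Gaussian instance. On these instances the optimal constant of a central learner who sees all rewards is $L(\mu)/M$ [1, 2].

**Markovian reward model.** Each player has its own independent copy of a finite irreducible Markov chain for each arm $a$. It has transition matrix $P_a$, reward function $f_a$ and an arbitrary fixed initial state, and it moves only when $a$ is played. Here $\mu_a$ is the stationary mean. The Poisson equation $h_a-P_ah_a=f_a-\mu_a$ has a solution, and we assume that a number $\sigma$ with $\max h_a-\min h_a\le2\sigma$ for all $a$ is known.

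### 2.2 The constant $C^*$

For a nonempty $S\subseteq\mathcal A$ and $G\subseteq[M]$, let

$$S[G]=\{a\in\mathcal A:\ a\text{ agrees with some arm of }S\text{ on all coordinates in }G\}.$$

This set contains $S$ and shrinks as $G$ grows.

**Definition 1.** A *trap* for $S$ is a pair $(G,g)$, with $g\in\mathbb R^{\mathcal A}$, such that $g=0$ on $S[G]$ and $g_a\le0$ for some $a\notin S[G]$.

Think of $g$ as the true shortfall from the presumed optimal reward. In a trap, a good arm has been overlooked, and the players outside $G$ cannot change the mean reward while those in $G$ play according to $S$.

**Definition 2.** A *test* $\tau$ consists of:

- a nonempty set $S_\tau\subsetneq\mathcal A$ and, for each $b\notin S_\tau$, an interval $I_b\subset(0,\infty)$, possibly a single point;
- finitely many blocks $j=1,2,\dots$, each with a weight $w_j>0$ and a *nominal arm* $b(j)\notin S_\tau$;
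- Borel rules $\phi^i_j:\mathbb R^{j-1}\to\mathcal K_i$ that equal $b(j)_i$ on $I_{b(1)}\times\dots\times I_{b(j-1)}$.

A real array $x=(x^i_j)$ determines arms $a(j)$ by $a(j)_i=\phi^i_j(x^i_1,\dots,x^i_{j-1})$. Player $i$ *accepts* $x$ if $x^i_j\in I_{b(j)}$ for all $j$. The test is *valid* if the *energy*

$$\mathcal E(x,g)=\frac12\sum_jw_j\sum_{i=1}^M\bigl(x^i_j-g_{a(j)}\bigr)^2\tag{1}$$

is at least $1$ whenever $(G,g)$ is a trap for $S_\tau$ and every player in $G$ accepts $x$.

The number $x^i_j$ represents the shortfall that player $i$ observes in block $j$. The energy is the large-deviation cost of these observations.

**Definition 3.** A test *fits* $\mu$ if $S_\tau=S(\mu)$ and $\Delta_b\in I_b$ for all $b\notin S_\tau$. Its *price* is $\sum_jw_j\Delta_{b(j)}$. The constant $C^*(\mu)$ is the infimum of the prices of valid tests that fit $\mu$.

**Our Contributions.** We prove that $C^*(\mu)$ is attained on all instances by a single algorithm (Theorems 1 and 2) and cannot be improved (Theorem 3). We then evaluate it (Theorems 4 and 5). To our knowledge, this gives the first instance-dependent lower bound for Problem B above the centralized one, and the first exact constant that covers all instances.

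## 3. Optimal Multi-player Bandit Learning: Algorithm and Main Results

### 3.1 Problem B: IID and Markovian rewards

The players agree in advance on the objects in the following two lemmas, which are proved in the Appendix.

**Lemma 1 (library).** There is a sequence $\tau_1,\tau_2,\dots$ of valid tests with open intervals such that, for every $\mu$, $C^*(\mu)$ is the infimum of the prices of those $\tau_n$ that fit $\mu$.

**Lemma 2 (guards).** Let $S,S'$ be nonempty proper subsets of $\mathcal A$ whose complements have sizes $s,s'$. One can choose a set of players, the *guards for $(S,S')$*, and an action for each guard, such that:

(a) every arm in which all guards play their actions lies in $S'$;

(b) if $s+s'\le M+1$, then $S[[M]\setminus\{i\}]=\mathcal A$ for every guard $i$.

The algorithm runs in epochs $k=1,2,\dots$. A *block* is a run of rounds in which nobody changes action, and its *average* is a player's average reward in that run. In epoch $k$:

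- Put $\varepsilon=k^{-1/4}$. Two averages are *separated* if they differ by more than $2\varepsilon$.
- A *short* block has $\lceil k^{3/4}\rceil$ rounds, and a *long* block has $k^4$ rounds.
- Let $N\ge0$ be the largest integer with $K^N\le k$ such that $\tau_1,\dots,\tau_N$ together have at most $\log k$ blocks and total weight at most $\log k$, and all their weights and interval endpoints are at least $1/\log k$.

The endpoints are positive by Lemma 3 below, so $N\to\infty$.

Each player keeps a nonempty set $S^i\subseteq\mathcal A$, initially $\mathcal A$. It is *free* if $S^i=\mathcal A$, and it is *freed* by setting $S^i=\mathcal A$. Its *home action* is its coordinate of the first arm of $S^i$. The home actions together form the *home arm*.

**Algorithm 1: mVERIFY, epoch $k$, player $i$.**

1. **Proposal.**
   - Play each arm $a$ for a short block, obtaining averages $m_a$. Put $\hat\Delta_a=\max_bm_b-m_a$ and $\hat S=\{a:\hat\Delta_a\le2\varepsilon\}$.
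   - Find the first pair $(a,a')$ of arms that differ in exactly one coordinate and have separated averages.
   - If that coordinate is $i$, consider the tests $\tau_n$, $n\le N$, with $S_{\tau_n}=\hat S$ and $[\hat\Delta_b-4\varepsilon,\hat\Delta_b+4\varepsilon]\subset I_b$ for all $b\notin\hat S$. If there are any, select the first one minimizing $\sum_jw_j\hat\Delta_{b(j)}$.
   - Play $a_i$ for $N$ short blocks, except that a player who selected $\tau_n$ plays $a'_i$ in the $n$th. The player's *proposal* is the test indexed by the first of these blocks whose average is separated from $m_a$, if there is one. A player who found no pair plays its first action and has no proposal.
   - If the proposal $\tau$ has $S_\tau=S^i$, the player *holds* $\tau$. In every other case it is freed.
2. **Reference.** Play the home action for a long block, with average $\hat v^i$.
3. **Verification.** Each $\tau\in\{\tau_1,\dots,\tau_N\}$ has a *window*, in which its block $j$ lasts $\lceil kw_j\rceil$ rounds. Let $x^i_j$ be $\hat v^i$ minus the block average.
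   - If player $i$ holds $\tau'\ne\tau$ and is a guard for $(S_\tau,S_{\tau'})$, it plays its guard action throughout the window. Otherwise it follows the rules $\phi^i_j$ of $\tau$.
   - After the last window, a holder is freed, and stops holding, unless it accepted in the window of its own test and saw $|x^i_j|\le2\varepsilon$ throughout all other windows.
4. **Roll call.** There is one long block for each $(c^0,c^1,\dots,c^N)\in\mathcal A\times S_{\tau_1}\times\dots\times S_{\tau_N}$. A free player plays $c^0_i$, and a holder of $\tau_n$ plays $c^n_i$. The player is *alarmed* if two of these averages are separated.
5. **Reset.** There is one long block for each $a\in\mathcal A$. An alarmed player plays $a_i$, and then replaces $S^i$ by the set of arms whose averages are within $2\varepsilon$ of the largest. Any other player plays its home action.
6. **Exploitation.** Play the home action for $\lceil\exp(k^2/2-k^{1.9})\rceil$ rounds.

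**Remark 1.** Step 1 is too short to make disagreement negligible compared with the length of Step 6. The analysis must therefore allow the players to hold arbitrary, different tests. The windows and guards expose such disagreement, and they add no regret when the players agree.

**Theorem 1.** In Problem B with $1$-subgaussian rewards, mVERIFY satisfies, on every instance,

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C^*(\mu).$$

The proof is in Section 4.1. The next theorem is proved in the Appendix.

**Theorem 2.** With Markovian rewards, mVERIFY applied to the rewards divided by $\sigma$ satisfies $\limsup_TR_T/\log T\le\sigma^2C^*(\mu)$.

### 3.2 Problem B: a matching lower bound

**Theorem 3.** Every consistent policy for Problem B, even one with shared randomness, satisfies, on every Gaussian instance,

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge C^*(\mu).$$

The proof is in Section 4.2. Thus mVERIFY has $R_T/\log T\to C^*(\mu)$ on every Gaussian instance.

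### 3.3 The value of the constant

A *row* is the set of all arms with a given first coordinate.

**Theorem 4.** For every $M\ge2$ the following hold.

(i) On every instance,

$$\frac{L(\mu)}M\le C^*(\mu)\le\frac{L(\mu)}{\max\{1,\ M-5\log_2M-4\}}.$$

(ii) If some optimal arm becomes suboptimal under every change of a single coordinate, then $C^*(\mu)=L(\mu)/M$.

(iii) If $\mu$ is constant on each row, and $J=K/K_1$, then

$$C^*(\mu)\ge\Bigl(1+\frac{M-1}J\Bigr)\frac{L(\mu)}M.$$

In particular the regret is $O(\log T)$ on every instance. Its constant is at most $L(\mu)$, which is below the constant $(3+2\sqrt2)L(\mu)$ that [3, Theorem 1] gives for a common reward.

Now let $M=2$, and suppose that $S(\mu)$ is a union of rows. Put $B=\mathcal A\setminus S(\mu)$, $Y=[0,\Delta_{\max}]^B$ and $Y_0=\{g\in Y:\min_ag_a=0\}$. For $n\in(0,\infty)^B$, let $\mathcal P(n)$ be the set of nonnegative arrays $(\kappa_{ba})$, indexed by pairs $b,a\in B$ in the same row, with $\sum_a\kappa_{ba}=n_b$. Define

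$$F(\kappa,y,g)=\frac12\sum_{b,a}\kappa_{ba}\bigl[(\Delta_b-g_a)^2+(y_a-g_a)^2\bigr].$$

**Theorem 5.** Let $M=2$. If $S(\mu)$ is neither a union of rows nor a union of columns, then $C^*(\mu)=L(\mu)/2$. If it is a union of rows (columns are symmetric), then $C^*(\mu)$ is the infimum of $\sum_bn_b\Delta_b$ subject to

$$n_b\ge\Delta_b^{-2}\quad(b\in B),\qquad\min_{y\in Y}\ \max_{\kappa\in\mathcal P(n)}\ \min_{g\in Y_0}F(\kappa,y,g)\ge1.\tag{2}$$

In that case $C^*(\mu)\le(1+1/K_2)L(\mu)/2$, with equality when $\mu$ is constant on each row.

Hence the largest ratio between the decentralized and centralized constants for two players is exactly $3/2$. Both theorems are proved in Section 4.3.

## 4. Regret Analysis: Proofs of Theorems

Multiplying the weights of a test by a constant multiplies its energy and price by that constant. Also, $\sqrt{\mathcal E}$ is a weighted Euclidean norm, which gives the following fact.

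**(P)** If the total weight is $W$ and the absolute value of each difference in (1) increases by at most $\eta$, then $\sqrt{\mathcal E}$ increases by at most $\eta\sqrt{MW/2}$.

For a test $\tau$, write

$$\delta_b=\inf I_b,\qquad W_b=\sum_{j:\,b(j)=b}w_j,\qquad\gamma(\tau)=\frac12\sum_{b\notin S_\tau}W_b\delta_b^2.$$

**Lemma 3.** Let $\tau$ be valid.

(a) $W_b\delta_b^2\ge2/M$ for all $b\notin S_\tau$. Hence $\gamma(\tau)\ge|\mathcal A\setminus S_\tau|/M$.

(b) If $S_\tau[G]\ne\mathcal A$, then $\gamma(\tau)\ge1/|G|$.

*Proof.* Choose $y_b\in I_b$ for each $b$. For (a), take $G=[M]$ and $x^i_j=y_{b(j)}$. Let $g$ vanish on $S_\tau\cup\{b\}$ and equal $y$ elsewhere. The nominal arms are played, so the energy is $MW_by_b^2/2$. For (b), take $g\equiv0$, with $x^i_j=y_{b(j)}$ for $i\in G$ and $x^i_j=0$ otherwise. The energy is $\frac{|G|}2\sum_bW_by_b^2$. In both cases apply validity and let $y\to\delta$. ∎

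### 4.1 Problem B: the upper bound

We use only the following property of the rewards. Given the entire past, the players' averages over a block of $m$ pulls of $a$ are independent, and each satisfies

$$\mathbb P\bigl(|\text{average}-\mu_a|\ge z\bigr)\le De^{-mz^2/2}\qquad(z\ge0)\tag{3}$$

for a constant $D\ge1$. For subgaussian rewards $D=2$ [2, Corollary 5.5].

Fix $\mu$ and put $S=S(\mu)$. Throughout, $k$ is larger than a constant depending on the instance. In particular, $4\varepsilon$ is less than every nonzero difference between two means. Two averages that are each accurate to $\varepsilon$ are then separated exactly when their means differ.

Let $G_\tau$ be the set of holders of $\tau$ after Step 1, and put

$$Q_k=\bigcap_{\tau}S_\tau[G_\tau].$$

Define $Q_k^+\supseteq Q_k$ in the same way from the holders remaining after Step 3. The arms played in the roll call are exactly those of $Q_k^+$. Lemma 2(a) also gives:

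**(G)** In every window other than that of $\tau$, all arms played lie in $S_\tau[G_\tau]$.

Indeed, the guards in $G_\tau$ play their guard actions. Giving the remaining guards their actions produces an arm of $S_\tau$ without changing any coordinate in $G_\tau$.

The main step is to show that disagreement does not reduce the energy needed to pass verification.

**Lemma 4.** Suppose that $g=0$ on $Q_k$, that $g_a<0$ for some $a$, and that no holder is freed in Step 3. Then the sum of (1) over all windows, evaluated at the arms actually played, is at least $\beta^2$, where $\beta=1-2\varepsilon\log k$.

*Proof.* Suppose that $p\ge1$ players hold $\tau$, and consider $p'\ge1$ holders of other tests. In a block of the window of $\tau$ with nominal arm $b$, the former have $x^i_j\ge\delta_b$ and the latter have $x^i_j\le2\varepsilon$. For every real $z$,

$$p(\delta_b-z)_+^2+p'(z-2\varepsilon)_+^2\ge\frac{pp'}{p+p'}(\delta_b-2\varepsilon)^2\ge\frac{pp'}{p+p'}\beta^2\delta_b^2,$$

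because $\delta_b\ge1/\log k$. So this window has energy at least

$$\beta^2\frac{pp'}{p+p'}\gamma(\tau).\tag{4}$$

Call $\tau$ *restrictive* if $S_\tau[G_\tau]\ne\mathcal A$. A restrictive test has at least one holder. Some test is restrictive, since $Q_k\ne\mathcal A$.

*Case 1: two tests are restrictive.* Let them have $p$ and $p'$ holders. By (4) and Lemma 3(b), their windows contribute at least $\beta^2p'/(p+p')$ and $\beta^2p/(p+p')$. These add up to $\beta^2$.

In the remaining cases exactly one test $\tau$ is restrictive. Put $G=G_\tau$ and $p=|G|$. Then $Q_k=S_\tau[G]$, and $(G,g)$ is a trap for $S_\tau$.

*Case 2: all players follow the rules of $\tau$ in its window.* The players in $G$ accept, so validity gives energy at least $1$.

*Case 3: some player $i\notin G$, holding $\tau'$, acts as a guard in that window.* Let $s=|\mathcal A\setminus S_\tau|$ and $s'=|\mathcal A\setminus S_{\tau'}|$. We have $S_\tau[[M]\setminus\{i\}]\subseteq S_\tau[G]\ne\mathcal A$, so Lemma 2(b) gives $s+s'\ge M+2$. Membership in $S_\tau[G]$ depends only on the coordinates in $G$, so also $s\ge2^{M-p}$.

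By (G), $g$ vanishes on all arms played in the window of $\tau'$. Player $i$ accepts there, so that window has energy at least $\gamma(\tau')\ge s'/M$. By (4) with $p'=1$, the window of $\tau$ has energy at least $\beta^2u/M$, where $u=sp/(p+1)$. It remains to check that $u+s'\ge M$.

If $s\le2(p+1)$, then $u\ge s-2$ and we are done. Otherwise $u>2p$, and also $u\ge s/2\ge2^{M-p-1}\ge2(M-p-1)$. Averaging these two bounds gives $u\ge M-1$, while $s'\ge1$. ∎

Let $F_k$ be the event that all of the following hold: $\mu$ takes a constant value $v<\mu^*$ on $Q_k$; $|\hat v^i-v|\le\varepsilon$ for all $i$; and no holder is freed in Step 3.

**Lemma 5.** Given all earlier epochs, $F_k$ has probability at most $\exp(-k+k^{4/5})$.

*Proof.* Condition on the history through Step 2, and assume the first two conditions. Put $g=v-\mu$, and let $j$ range over the blocks of all windows. Let $m_j\ge kw_j$ be the length of block $j$, and let $Z^i_j$ be its true mean minus player $i$'s average. Then $x^i_j-g_{a(j)}=Z^i_j+\hat v^i-v$. By Lemma 4 and (P), on $F_k$,

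$$\frac12\sum_{i,j}m_j(Z^i_j)^2\ge k\Bigl(\beta-\varepsilon\sqrt{\tfrac M2\log k}\Bigr)^2=k-O(k^{3/4}\log k).$$

Put $\lambda=1-1/k$. Integrating (3) shows that, given the past before block $j$,

$$\mathbb E\exp\bigl(\lambda m_j(Z^i_j)^2/2\bigr)\le1+\frac{D\lambda}{1-\lambda}\le Dk.$$

There are at most $\log k$ blocks, and the players' averages within each are conditionally independent. Markov's inequality therefore bounds the probability by $(Dk)^{M\log k}\exp(-k+O(k^{3/4}\log k))$, which is at most $\exp(-k+k^{4/5})$. ∎

Call an epoch *typical* if all averages in Steps 1–5 are accurate to $\varepsilon$. Call it *reliable* if this holds for the long blocks. These steps have $O(k)$ blocks, each of length at least $k^{3/4}$, and $O(k^5)$ rounds. By (3),

$$\mathbb P(\text{not typical})=O\bigl(ke^{-k^{1/4}/2}\bigr),\qquad\mathbb P(\text{not reliable})\le e^{-k^3}.\tag{5}$$

In a reliable epoch, nobody is alarmed if $\mu$ is constant on $Q_k^+$. Otherwise everybody is alarmed, and Step 5 sets $S^i=S$ for all $i$.

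Call the state *settled* if every $S^i$ is $S$ or $\mathcal A$, and $G=\{i:S^i=S\}$ satisfies $S[G]=S$. In a settled state the home arm lies in $S[G]$, so it is optimal.

**Lemma 6.** A reliable epoch ends in a settled state if it has an alarm, or if every $S^i$ is $S$ or $\mathcal A$ after Step 1. In particular, reliable epochs preserve settled states.

*Proof.* After an alarm all $S^i$ equal $S$. In the other case, suppose there is no alarm, and let $G$ be the set of holders after Step 3. Then $\mu$ is constant on $Q_k^+\supseteq S[G]\supseteq S$, so $S[G]=S$. ∎

*Proof of Theorem 1.* We bound the regret of Steps 1–5 and of Step 6 separately.

**Steps 1–5.** In a typical epoch every player has $\hat S=S$ and $|\hat\Delta_b-\Delta_b|\le2\varepsilon$. All players find the same pair $(a,a')$, which exists because $\mu$ is not constant. Any fixed library test that fits $\mu$ is eligible for selection once $k$ is large, because its intervals are open. Estimated prices are accurate to $2\varepsilon\log k$.

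Hence, by Lemma 1, the selected test $\tau$ has price at most $C^*(\mu)+o(1)$, with a deterministic error term. It satisfies $[\Delta_b-2\varepsilon,\Delta_b+2\varepsilon]\subset I_b$, and every player obtains it as its proposal. So every $S^i$ is $S$ or $\mathcal A$ after Step 1, and the epoch ends settled by Lemma 6.

Suppose that epochs $k-1$ and $k$ are both typical. Then in epoch $k$ all holders hold the same $\tau$, and $S[G_\tau]=S$. The reference arm is optimal. In the window of $\tau$, induction over the blocks shows that the nominal arms are played and that everybody accepts. By (G), the other windows use only optimal arms, so $|x^i_j|\le2\varepsilon$ there. Nobody is freed or alarmed, and Steps 4 and 5 use only optimal arms.

Step 1 costs $O(k^{3/4}\log k)$, and rounding the block lengths costs $O(\log k)$. With (5), the expected regret of Steps 1–5 in epoch $k$ is therefore at most $(C^*(\mu)+o(1))k$.

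**Step 6.** Put $m=\lceil k^{4/5}\rceil$. By (5), epochs $m,\dots,k$ are all reliable except with probability at most $ke^{-k^{2.4}}$. Suppose they are, and that the home arm in Step 6 of epoch $k$ is suboptimal.

By Lemma 6 none of these epochs has an alarm, so $\mu$ is constant on each $Q_l^+$, $m\le l\le k$. Holders of the same test have the same set $S^i$, so the home arm at the end of epoch $l$ lies in both $Q_l^+$ and $Q_{l+1}$. These constants are therefore all equal to one value $v<\mu^*$. The reference arm of epoch $l$ lies in $Q_l$, so $|\hat v^i-v|\le\varepsilon$.

Without alarms, a free player stays free. Holders are thus freed in at most $M$ of these epochs, and $F_l$ occurs in all the others. By Lemma 5 and a union bound over the exceptional epochs, this has probability at most

$$k^M\exp\Bigl(Mk-\sum_{l=m}^k(l-l^{4/5})\Bigr)\le\exp\bigl(-k^2/2+O(k^{1.8})\bigr).$$

Multiplying by the length of Step 6 gives a summable series. So exploitation contributes $O(1)$ to the total expected regret.

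Finally, if round $T$ lies in epoch $k$, then $\log T\ge(1-o(1))k^2/2$, while $R_T\le(C^*(\mu)+o(1))k^2/2$. ∎

### 4.2 Problem B: the lower bound

*Proof of Theorem 3.* We turn a consistent policy into a valid test. Let $S=S(\mu)$, assume that $c=\liminf R_T/\log T$ is finite, and take $T$ along a subsequence attaining it.

Fix a small $\eta>0$. Choose a finite set $\Gamma\subset[0,\Delta_{\max}]$ that contains all gaps, including $0$, and is within $\eta$ of every point of that interval. Let $q:\mathbb R\to\Gamma$ round to the nearest point, with ties broken downward.

**The test.** Let $\omega$ be the policy's seed, and let $\xi^i_t$ be independent standard Gaussians. For $y\in\Gamma^{t-1}$, let $\psi^i_t(y)$ be the action that player $i$ would take in round $t$ after receiving the rewards $\mu^*-y_r+\xi^i_r$ in rounds $r<t$. Put

$$H_t=(\psi^i_r)_{i\le M,\ r\le t}.$$

This random variable takes finitely many values and is determined by $\omega$ and the noise before round $t$. Its values of positive probability, for $t\le T$, form a finite forest under truncation. We call them *nodes*.

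For a node $h_t$ with ancestors $h_1,\dots,h_{t-1}$, define recursively

$$b(h_t)_i=\psi^i_t\bigl(\Delta_{b(h_1)},\dots,\Delta_{b(h_{t-1})}\bigr).$$

Then $(b(H_t))_t$ is the sequence of arms that the policy plays on $\mu$. Call $h$ *active* if $b(h)\notin S$.

The test has set $S$, intervals $I_b=\{\Delta_b\}$, and one block for each active node, in order of increasing depth. The block of $h_t$ has nominal arm $b(h_t)$ and weight $w_{h_t}=\mathbb P(H_t=h_t)/\log T$. Given an array $x$, put $y^i(h)=q(x^i_h)$ at active nodes and $y^i(h)=0$ at the others. The rule of player $i$ is

$$a(h_t)_i=\psi^i_t\bigl(y^i(h_1),\dots,y^i(h_{t-1})\bigr).$$

If its earlier observations lie in their intervals, then $y^i(h_r)=\Delta_{b(h_r)}$ for all $r<t$, and it plays its nominal action. So this is a test that fits $\mu$. Its price is $R_T/\log T$, and its total weight is at most $W=(c+1)/\Delta_{\min}$ for large $T$.

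**Its energy.** Let $(G,g)$ be a trap, with $g_{a^\circ}\le0$ for some $a^\circ\notin S[G]$, and let every player in $G$ accept $x$. Put $g'_{a^\circ}=-\eta$ and $g'_a=q(g_a)$ otherwise. Then

$$|q(z)-g'_a|\le|z-g_a|+2\eta\qquad(z\in\mathbb R,\ a\in\mathcal A).\tag{6}$$

Let $\nu$ be the Gaussian instance with means $\mu^*-g'_a$. It belongs to a finite family that does not depend on $T$. Under $\nu$, all arms of $S[G]$ have gap $\eta$.

Now run the policy while feeding player $i$ the rewards $\mu^*-y^i(H_t)+\xi^i_t$. Let $\mathbb Q$ be the resulting law of the seed and the rewards. The arm played in round $t$ is $a(H_t)$.

For $i\in G$ we have $y^i(h)=\Delta_{b(h)}$ at every node, so $a(H_t)$ and $b(H_t)$ agree on $G$. Hence $a(H_t)\in S[G]$ whenever $H_t$ is inactive, and in that case $g'_{a(H_t)}=0=y^i(H_t)$ for all $i$.

The noise can be recovered recursively from the seed and the rewards, so $H_t$ is a function of the history before round $t$. The chain rule for relative entropy gives

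$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\nu)=\frac{\log T}2\sum_{h\text{ active}}w_h\sum_i\bigl(q(x^i_h)-g'_{a(h)}\bigr)^2.\tag{7}$$

Let $E$ be the event that at least $T/2$ of the arms played lie in $S[G]$. By Markov's inequality and consistency,

$$\mathbb Q(E^c)\le\frac{2R_T(\mu)}{T\Delta_{\min}}=o(1),\qquad\mathbb P_\nu(E)\le\frac{2R_T(\nu)}{\eta T}\le T^{-1+o(1)}.$$

Data processing now yields

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\nu)\ge\mathbb Q(E)\log\frac1{\mathbb P_\nu(E)}-\log2\ge(1-o(1))\log T.$$

This is uniform in $(G,g,x)$, because $\nu$ ranges over a finite set. By (6), (7) and (P),

$$\sqrt{\mathcal E(x,g)}\ge1-o(1)-\eta\sqrt{2MW}.$$

Rescaling the weights makes the test valid. Letting $T\to\infty$ gives $C^*(\mu)\le c\,(1-\eta\sqrt{2MW})^{-2}$. Now let $\eta\to0$. ∎

### 4.3 Evaluating the constant

Write $S=S(\mu)$ and $L=L(\mu)$. All tests constructed below have $I_b=\{\Delta_b\}$.

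*Proof of Theorem 4.* Lemma 3(a) gives $C^*\ge L/M$.

**The plain test.** Use one block of weight $2\theta/\Delta_b^2$ for each $b\notin S$, and let everybody always play the nominal arm. The price is $\theta L$. In a trap $(G,g)$, at least $|S[G]\setminus S|+1$ arms outside $S$ have $g_b\le0$. If the players in $G$ accept, then

$$\mathcal E\ge\theta\,|G|\,\bigl(|S[G]\setminus S|+1\bigr).\tag{8}$$

Taking $\theta=1$ gives $C^*\le L$.

**Part (ii).** Changing any one coordinate outside $G$ of the given optimal arm produces an arm of $S[G]\setminus S$. So (8) is at least $\theta|G|(M-|G|+1)\ge\theta M$. Take $\theta=1/M$.

**Part (i).** We may assume $M-5\log_2M-4>1$. Put $\theta=1/(M-5\log_2M-3)$. The test has two phases, and the first is the plain test.

For $b\notin S$ put $u^i_b=1-x^i_b/\Delta_b$, where $x^i_b$ is the first-phase observation. A player with $u^i\equiv0$ makes an empty list. Any other player lists the $M(M-1)$ arms with the largest $u^i_b$, breaking ties lexicographically, or all arms outside $S$ if there are fewer.

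Let $\pi$ be the law of a random subset of $\mathcal A\setminus S$ containing each arm independently with probability $M^{-3}$. The second phase has one block for each subset $\Lambda$ and each $b\notin S$, with nominal arm $b$ and weight $2\theta\pi(\Lambda)/(M\Delta_b^2)$. A player whose list meets $\Lambda$ plays its coordinate of the first arm in the intersection. The others play their nominal actions. The total price is

$$\theta(1+1/M)L\le\frac L{M-5\log_2M-4}.$$

To prove validity, take a trap $(G,g)$ with $g_a\le0$ for some $a\notin S[G]$, and an array accepted by $G$. Fix $i_0\in G$. Let $U$ be the set of players who list $a$, so that $U\cap G=\emptyset$.

*Suppose $|U|\ge5\log_2M+2$.* Fewer than $M^3$ arms are listed in total. So the sets $\Lambda$ that contain $a$ and no other listed arm have $\pi$-measure at least $1/(eM^3)$. At least $2^{|U|}$ arms $b$ agree with $a$ outside $U$, and they all lie outside $S[G]$. In each such block $(\Lambda,b)$, the arm played is $a$, while player $i_0$ observes $\Delta_b$. The energy is therefore at least $\theta2^{|U|}/(eM^4)\ge\theta M\ge1$.

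*Suppose $|U|<5\log_2M+2$.* Put $z_b=1-g_b/\Delta_b$, so that $z_a\ge1$. Since $u^{i_0}\equiv0$, the first-phase energy equals $\theta\bigl(z_a^2+\sum_{i\ne i_0}T_i\bigr)$, where

$$T_i=(u^i_a-z_a)^2+\sum_{b\notin S,\ b\ne a}\Bigl[(u^i_b-z_b)^2+\frac{z_b^2}{M-1}\Bigr].$$

Each bracket is at least $(u^i_b)^2/M$. Let $i\notin U$. If $u^i_a\le0$, then $T_i\ge1$. Otherwise its list contains $M(M-1)$ arms $b\ne a$ with $u^i_b\ge u^i_a>0$, and

$$T_i\ge(u^i_a-z_a)^2+(M-1)(u^i_a)^2\ge1-1/M.$$

So the energy is at least $\theta(M-|U|)(1-1/M)\ge\theta(M-|U|-1)\ge1$.

**Part (iii).** Take a valid test that fits $\mu$, and a suboptimal row with gap $\Delta$. Let $n$ be the total weight of the blocks whose nominal arm is in this row. Put $\alpha=(J-1)/(J-1+M)$.

Set $x^i_j=\alpha\Delta$ if $i\ge2$ and $b(j)$ is in this row, and $x^i_j=\Delta_{b(j)}$ otherwise. Player 1 accepts, so $a(j)$ and $b(j)$ always lie in the same row. Some arm $a$ of the chosen row is played with total weight at most $n/J$.

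Set $g_a=0$. Set $g=\Delta(1+(M-1)\alpha)/M$ on the rest of that row, and $g_b=\Delta_b$ elsewhere. Then $(\{1\},g)$ is a trap, and the other rows contribute no energy. The energy per unit weight is $\frac{\Delta^2}2(1+(M-1)\alpha^2)$ at $a$, and takes the smaller value $\frac{\Delta^2}2\cdot\frac{M-1}M(1-\alpha)^2$ on the rest of the row. Hence

$$1\le\frac{n\Delta^2}{2J}\Bigl[1+(M-1)\alpha^2+(J-1)\frac{M-1}M(1-\alpha)^2\Bigr]=\frac{n\Delta^2M}{2(J-1+M)}.$$

The row thus contributes at least $2(J-1+M)/(M\Delta)$ to the price, and it contributes $2J/\Delta$ to $L$. Sum over the suboptimal rows. ∎

*Proof of Theorem 5.* If $S$ is neither a union of rows nor a union of columns, then $S[\{i\}]\ne S$ for $i=1,2$. By (8), the plain test with $\theta=1/2$ is valid, so $C^*=L/2$.

From now on let $S$ be a union of rows. Then $S[\{1\}]=S$ and $S[\{2\}]=\mathcal A$, so every trap has $1\in G$.

**Condition (2) is necessary.** Given a valid test that fits $\mu$, put $n_b=W_b$. Lemma 3(a) gives $n_b\ge\Delta_b^{-2}$. For $y\in Y$, define recursively $x^1_j=\Delta_{b(j)}$ and $x^2_j=y_{a(j)}$. Let $\kappa_{ba}$ be the weight of the blocks with $b(j)=b$ and $a(j)=a$. Then $\kappa\in\mathcal P(n)$. Every $g\in Y_0$, extended by zero on $S$, gives a trap $(\{1\},g)$, so $F(\kappa,y,g)=\mathcal E(x,g)\ge1$.

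**Condition (2) is sufficient.** Let $n$ satisfy (2), and let $m$ be a large integer. The test has $m$ cycles. Each cycle has, for every $b\in B$, $m$ blocks with nominal arm $b$ and weight $n_b/m^2$. Its price is $\sum_bn_b\Delta_b$.

Player 1 always plays its nominal action. Player 2 does so up to the end of the first cycle in which one of its observations leaves its interval. In each later cycle $r$, it chooses $\kappa^r\in\mathcal P(n)$ with entries $\kappa^r_{ba}$ that are multiples of $n_b/m$. It then plays the column of $a$ in $m\kappa^r_{ba}/n_b$ of the blocks with nominal arm $b$.

Let $y^r_a$ be the weighted average of player 2's observations on arm $a$ in that cycle, clipped to $[0,\Delta_{\max}]$. Put $y^r_a=0$ if $a$ was not played.

To choose $\kappa^r$, player 2 runs exponential weights (Lemma 7 in the Appendix) on a $1/m$-net of $Y_0$ of size polynomial in $m$, with losses $g\mapsto F(\kappa^r,y^r,g)$. Let $\lambda_r$ be its distribution before cycle $r$. The function $\sum_g\lambda_r(g)F(\kappa,y,g)$ is continuous, linear in $\kappa$ and convex in $y$, on compact convex sets. The minimax theorem and (2) give

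$$\max_{\kappa\in\mathcal P(n)}\min_{y\in Y}\sum_g\lambda_r(g)F(\kappa,y,g)\ge1.$$

Player 2 takes the first maximizer among the finitely many permitted arrays, which loses $O(1/m)$. If there are $m'$ later cycles, Lemma 7 and the Lipschitz continuity of $F$ give

$$\sum_rF(\kappa^r,y^r,g)\ge m'-O\bigl(\sqrt{m\log m}\bigr)\qquad\text{for all }g\in Y_0.\tag{9}$$

Take a trap $(G,g)$, with $g_a\le0$ for some $a\in B$, and an array accepted by player 1. Clipping $g$ on $B$ to $[0,\Delta_{\max}]$ gives $\tilde g\in Y_0$. Each cycle before the first one in which an observation of player 2 leaves its interval has energy at least $n_a\Delta_a^2/m\ge1/m$. Each later cycle has energy at least $F(\kappa^r,y^r,\tilde g)/m$, by Jensen's inequality and because clipping is a contraction.

At most one cycle is omitted, so (9) gives total energy at least $1-O(\sqrt{\log m/m})$. Rescale the weights and let $m\to\infty$.

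**The explicit bound.** Put $J=K_2$ and $n_b=(1+1/J)\Delta_b^{-2}$. We verify (2). Fix $y\in Y$ and work within one suboptimal row. Let $\bar n=\sum_bn_b$ over that row, and let $\bar\Delta$ and $V$ be the mean and variance of its gaps under the weights $n_b/\bar n$. Then $\bar n(\bar\Delta^2+V)=J+1$. Define

$$\alpha_a=\frac{y_a}{\bar\Delta},\quad z_a=\frac{1-\alpha_a}{1+\alpha_a},\quad Z=\sum_a(1+z_a)^2,\quad p_a=\frac{(1+z_a)^2}Z,\quad\kappa_{ba}=n_bp_a.$$

Cauchy–Schwarz gives $(1+z_a)^2\le(J+1)(1/J+z_a^2)$, so $Z\le(J+1)(1+\sum_az_a^2)$.

Suppose $g_a=0$ for an arm $a$ of this row. Minimizing over the other entries of $g$, the row contributes to $F$ at least

$$\frac{\bar n}2\Bigl[V+\bar\Delta^2\Bigl(p_a(1+\alpha_a^2)+\sum_{a'\ne a}p_{a'}\frac{(1-\alpha_{a'})^2}2\Bigr)\Bigr].$$

Since $1+\alpha^2=\frac12(1+\alpha)^2+\frac12(1-\alpha)^2$, the factor multiplying $\bar\Delta^2$ equals $2(1+\sum_{a'}z_{a'}^2)/Z\ge2/(J+1)$. The contribution is thus at least $\bar n(V+\bar\Delta^2)/(J+1)=1$.

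So (2) holds, and $C^*\le(1+1/K_2)L/2$. Theorem 4(iii) gives equality when $\mu$ is constant on each row. ∎

## 5. Conclusions

We determined the optimal coefficient of $\log T$ for Gaussian cooperative bandits with hidden actions and private rewards, on every instance and for every number of players. One anytime algorithm attains it. Decentralization can strictly increase the coefficient, by a factor of at most $3/2$ for two players and $1+O(\log M/M)$ in general.

The results are asymptotic for each fixed instance. The library of tests comes from an existence argument, and we make no claim of computational efficiency or of good performance at short horizons. For non-Gaussian and Markovian rewards we prove only the upper bound. A finite-dimensional formula for $C^*$ on all instances with three or more players remains open.

## A. Appendix

**Lemma 7** (exponential weights, [16, Theorem 2.2]). Let $\mathcal N$ be a finite set, and let $m$ and $H$ be given. For any sequence of at most $m$ losses $\ell_r:\mathcal N\to[0,H]$, exponential weights produces distributions $\lambda_r$, each depending only on earlier losses, such that

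$$\sum_r\sum_{g\in\mathcal N}\lambda_r(g)\ell_r(g)\le\min_{g\in\mathcal N}\sum_r\ell_r(g)+H\sqrt{\tfrac m2\log|\mathcal N|}.$$

### A.1 Addendum to Section 3.1

*Proof of Lemma 1.* Take a valid test that fits $\mu$, with total weight $W$, and a small $\eta\in(0,\Delta_{\min})$. Replace $I_b$ by $(\Delta_b-\eta,\Delta_b+\eta)$. The new rules first move each observation lying in its new interval to the centre of that interval, and then apply the old rules.

If the players in $G$ accept an array in the new test, they accept the modified array in the old one, and the arms are the same. By (P), the new test has $\sqrt{\mathcal E}\ge1-\eta\sqrt{MW/2}$ on traps. Rescaling makes it valid, at a price tending to the old price as $\eta\to0$. So open intervals suffice in Definition 3.

Fix $S$ and a rational $c$. For each valid test with set $S$ and open intervals, the set

$$\Bigl\{y\in\prod_{b\notin S}I_b:\ \sum_jw_jy_{b(j)}<c\Bigr\}$$

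is open in $\mathbb R^{\mathcal A\setminus S}$. By the Lindelöf property, countably many of these sets cover their union. Enumerate the corresponding tests over all $S$ and $c$. ∎

*Proof of Lemma 2.* If $s+s'\ge M+2$, make every player a guard, with its coordinate of the first arm of $S'$ as its action.

Otherwise, call $i$ *excluded* if $S[[M]\setminus\{i\}]\ne\mathcal A$. For each excluded $i$, choose two arms outside $S$ that differ only in coordinate $i$, and join them by an edge. These edges form a forest, because a cycle cannot change a coordinate exactly once. So at most $s-1$ players are excluded, and at least $M-s+1\ge s'$ are not.

Assign to each arm $b\notin S'$ a different non-excluded player $i$, and give it an action other than $b_i$. These players are the guards. ∎

### A.2 Markovian rewards

*Proof of Theorem 2.* Rescaling a test shows that $C^*(\mu/\sigma)=\sigma C^*(\mu)$, so it suffices to treat $\sigma=1$. Given the past, the players' chains evolve independently during a block. It remains to check (3).

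Drop the subscript $a$, and let $X_0,\dots,X_m$ be one player's states before and during a block of $m$ pulls. The Poisson equation gives

$$\sum_{t=1}^m\bigl(f(X_t)-\mu\bigr)=\sum_{t=1}^m\bigl(h(X_t)-Ph(X_{t-1})\bigr)+Ph(X_0)-Ph(X_m).$$

The sum on the right is a martingale whose increments lie in predictable intervals of length at most $2$. The remaining term is at most $2$ in absolute value. By the Azuma–Hoeffding inequality,

$$\mathbb P\bigl(|\text{average}-\mu|\ge z\bigr)\le2\exp\Bigl(-\frac{(mz-2)_+^2}{2m}\Bigr)\le2e^{2z}e^{-mz^2/2}.$$

Since $|f-\mu|=|h-Ph|\le2$, the probability is zero for $z>2$. Thus (3) holds with $D=2e^4$, and the proof of Theorem 1 applies unchanged. ∎
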